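# A Short Proof of the Validity of Adaptive Sequential Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sequential kriging (ASK) builds a stochastic kriging metamodel, with or without gradient estimators, by repeatedly adding the design point that most reduces the integrated mean squared error (IMSE). Wang and Hu (2018) proved that, when the covariance parameters are known, the limit of the IMSE is at most a prescribed target. We give a short proof of this theorem that treats all four of their predictors at once. It compares kriging with a single sample mean on each cell of a fixed partition and adds the resulting inequalities. A variant shows that the IMSE tends to zero for any continuous trend model and bounds the number of iterations needed to reach the target.

**Keywords:** simulation • stochastic kriging • sequential design • greedy algorithms

## 1. Introduction

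When a simulation is expensive to run, its response surface is often estimated from experiments at a limited number of design points. Kriging is a standard tool for this purpose in deterministic experiments (Sacks et al. 1989). Stochastic kriging (SK; Ankenman et al. 2010) accommodates simulation noise, and stochastic kriging with gradient estimators (SKG; Chen et al. 2013) also uses noisy derivatives. Each method reports a mean squared error (MSE) that can guide further sampling.

Wang and Hu (2018), extending Wang and Hu (2015), show that neither a new design point nor gradient information can increase the MSE. They then introduce ASK, which selects points greedily by IMSE and allocates replications in proportion to the noise variance. Their analysis culminates in their Theorem 5, which states that the limiting IMSE is at most the target $\varepsilon$. They prepare for it with six monotonicity statements and four local estimates, covering SK and SKG with known and estimated trend. The local estimates give a ball of small MSE around each sampled point, and the argument they outline is that these balls eventually cover the design space. (This account follows their article; we have not seen the online supplement that contains the detailed proofs.)

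In this paper, we prove that theorem without examining where the design points fall. We cut the design space into $N$ small cells in advance. One new sample mean predicts the response well throughout its own cell, and the current predictor remains available everywhere else. ASK does at least as well as each of these $N$ alternatives, and the sum of the $N$ inequalities gives the theorem. The proof needs no covariance updating formula, no Gaussian distribution, and no separate treatment of gradients.

The individual ideas are familiar. Monotonicity follows by giving new observations zero weight, a standard argument that appears for an extension of SK in Zou and Zhang (2018, Section 3.3). Bounding kriging error through nearby observations is used by Williams and Vivarelli (2000), Bachoc et al. (2017), and Lederer et al. (2019). Comparing a greedy step with an average of candidate steps is classical (e.g., Nemhauser et al. 1978). Our contribution is to combine these ideas on disjoint cells, where the lower bounds on the gains add up exactly.

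Other convergence analyses of greedy designs use more machinery. Bect et al. (2019) also exploit the vanishing of the one-step gain, and prove consistency for a broad class of strategies through supermartingales and limits of conditional Gaussian measures. They assume continuous sample paths and a continuous noise variance; the latter generally fails in ASK because replication counts are rounded. Hübotter et al. (2024) obtain rates for greedy variance minimization with a known mean, using information-gain bounds and submodularity or a weak form of it. Chamon and Ribeiro (2017) and Mussmann (2026) study approximation ratios for greedy design in linear models. None of these results is used below.

Section 2 describes the predictors, and Section 3 proves their monotonicity. Section 4 contains the proof of the main theorem, followed by its extension. Section 5 gives an example, and Section 6 concludes.

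## 2. Stochastic Kriging Predictors With and Without Gradients

Let $\mathscr X\subset\mathbb R^d$ be compact, with volume $|\mathscr X|>0$. The response is modeled as
$$Y(x)=\mathbf f(x)^\top\beta+M(x),$$
where $\mathbf f$ is a vector of $p$ basis functions and $M$ is a random field. The trend is called *constant* if $p=1$ and $\mathbf f\equiv1$.

A replication at $x$ returns $Y(x)+\xi(x)$, where $\xi(x)$ is noise with variance $V(x)$. In SKG it also returns the partial derivatives of $Y$ at $x$, each with additive noise. A design consists of points $x_1,\dots,x_k$ and replication counts $n_1,\dots,n_k$. We write $\bar y(x_i)=Y(x_i)+\bar\xi(x_i)$ for the average response at $x_i$.

**Assumption 1.** *The field $M$ has mean zero and is mean-square continuous on $\mathscr X$. In SKG, its partial derivatives have mean zero and finite variance. The noise vectors of different replications are independent of one another and of $M$. Each has mean zero and a finite covariance matrix that depends only on the point simulated.*

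This condition is weaker than those of Wang and Hu. In particular, their field is stationary with a continuous correlation function, so it is mean-square continuous. As in their theorems, all covariance parameters are known.

Let $Z$ be the vector of all sample averages, including the averaged gradient estimates in SKG. Then $E[Z]=F\beta$, where the rows of $F$ are the $\mathbf f(x_i)^\top$ and, in SKG, their partial derivatives. When $\beta$ is estimated, $F$ is required to have full column rank, which is automatic for a constant trend. For a prediction point $x$, put
$$K=\operatorname{Cov}(Z),\qquad c=\operatorname{Cov}(Z,Y(x)),\qquad G=F^\top K^{-1}F,\qquad \eta=\mathbf f(x)-F^\top K^{-1}c.$$
Both SK and SKG use the predictor
$$\hat y(x)=\mathbf f(x)^\top\hat\beta+c^\top K^{-1}(Z-F\hat\beta)=c^\top K^{-1}Z+\eta^\top\hat\beta, \tag{1}$$
where $\hat\beta=\beta$ if $\beta$ is known and $\hat\beta=G^{-1}F^\top K^{-1}Z$ otherwise. Its MSE is
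$$\operatorname{MSE}(x)=\operatorname{Var}M(x)-c^\top K^{-1}c+\begin{cases}0,&\beta\text{ known},\\ \eta^\top G^{-1}\eta,&\beta\text{ estimated}.\end{cases} \tag{2}$$
These are Equations (2)–(5) of Wang and Hu (2018), together with their SKG counterparts.

## 3. Monotonicity of SK and SKG Predictors

We use only the classical optimality property of kriging, whose proof we include for completeness. Call $U=a+w^\top Z$ *admissible for $x$* if $E[U]=\mathbf f(x)^\top\beta$ for every allowed $\beta$. The allowed values are the true one if $\beta$ is known, and all of $\mathbb R^p$ otherwise.

**Lemma 1.** *The minimum of $E(Y(x)-U)^2$ over predictors admissible for $x$ equals (2) and is attained by (1).*

**Proof.** The error of an admissible predictor has mean zero. Writing $w=K^{-1}c+u$, we therefore have
$$E(Y(x)-U)^2=\operatorname{Var}M(x)-c^\top K^{-1}c+u^\top Ku.$$
If $\beta$ is known, every $u$ is possible for a suitable $a$, and $u=0$ is optimal. Otherwise, admissibility means $a=0$ and $F^\top u=\eta$. The solutions are $u=K^{-1}FG^{-1}\eta+h$ with $F^\top h=0$, and they satisfy $u^\top Ku=\eta^\top G^{-1}\eta+h^\top Kh$. Thus $h=0$ is optimal. In both cases the minimizer is (1). □

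**Remark 1.** If $K$ is singular, we define $\operatorname{MSE}(x)$ as the minimum in Lemma 1 and $\hat y(x)$ as a minimizer, so invertibility is never needed below. To see that the minimum exists, let $b=\beta$ if $\beta$ is known and $b=(F^\top F)^{-1}F^\top Z$ otherwise. The admissible predictors form the set $\mathbf f(x)^\top b+H$, where $H$ is the finite-dimensional space of affine functions of $Z$ with mean zero for every allowed $\beta$. Hence $\sqrt{\operatorname{MSE}(x)}$ is the $L^2$ distance from $Y(x)-\mathbf f(x)^\top b$ to $H$. This distance is attained, and it is continuous in $x$ whenever $\mathbf f$ is.

Part (a) of the next result contains Theorems 1–4 and Corollaries 1–2 of Wang and Hu (2018).

**Theorem 1.** *Under Assumption 1, $\operatorname{MSE}(x)$ does not increase when* (a) *design points or gradient estimates are added, or* (b) *replication counts are increased.*

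**Proof.** (a) The old predictor remains admissible, with zero weight on the new entries of $Z$. (b) The old coefficients $(a,w)$ remain admissible. Their MSE has the form $v_0+\sum_i v_i/n_i$, where the $v_i\ge0$ do not depend on the counts. In both cases, apply Lemma 1. □

## 4. The Adaptive Sequential Kriging Method

Fix a target $\varepsilon>0$ and put $\delta=\varepsilon/|\mathscr X|$. Let $n(z)$ be the smallest integer greater than $V(z)/\delta$. A subscript $k$ refers to the first $k$ design points, and
$$\operatorname{IMSE}(k)=\int_{\mathscr X}\operatorname{MSE}_k(x)\,dx.$$
Let $\operatorname{IMSE}(k;z)$ be the corresponding integral after $z$ is added with $n(z)$ replications. With known covariance parameters, ASK proceeds as follows.

**Step 0.** Take an initial design with $m\ge1$ points, and set $k=m$.

**Step 1.** Choose $x_{k+1}$ to minimize $\operatorname{IMSE}(k;z)$ over $z\in\mathscr X$.

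**Step 2.** Run $n_{k+1}>V(x_{k+1})/\delta$ replications at $x_{k+1}$, increase $k$ by one, and return to Step 1.

In practice the procedure stops once $\operatorname{IMSE}(k)\le\varepsilon$. Limits refer to the sequence continued indefinitely. Because the MSE depends on the design and not on the observed outputs, we may regard this sequence as fixed.

Since $n_{k+1}\ge n(x_{k+1})$, Step 1 and Theorem 1(b) give, for $k\ge m$,
$$\operatorname{IMSE}(k+1)\le\operatorname{IMSE}(k;z)\qquad\text{for all }z\in\mathscr X\setminus\{x_1,\dots,x_k\}. \tag{3}$$
This is the only property of the selection rule that we use. It therefore does not matter whether Step 1 may revisit a point.

### 4.1. Validity of ASK

The following is Theorem 5 of Wang and Hu (2018). The constant trend is the standing hypothesis of their Section 4.1, and we remove it in Section 4.2.

**Theorem 2.** *Suppose that Assumption 1 holds and the trend is constant. For SK and for SKG, with $\beta$ known or estimated, ASK satisfies*
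$$\lim_{k\to\infty}\operatorname{IMSE}(k)\le\varepsilon.$$

**Proof.** By Theorem 1, $\operatorname{IMSE}(k)$ decreases to a finite limit $L$. Fix $\rho>0$. Since $\mathscr X$ is compact, $M$ is uniformly mean-square continuous. A fine enough grid therefore partitions $\mathscr X$ into finitely many cells such that $E(M(x)-M(z))^2\le\rho$ whenever $x$ and $z$ share a cell. Let $A_1,\dots,A_N$ be the cells of positive volume.

Fix $k\ge m$ and $j$, and consider adding an unsampled point $z\in A_j$ with $n(z)$ replications. Because the trend is constant, the sample mean $\bar y(z)$ is admissible for every $x$. For $x\in A_j$,
$$E\big(Y(x)-\bar y(z)\big)^2=E\big(M(x)-M(z)\big)^2+\frac{V(z)}{n(z)}\le\rho+\delta.$$
Predict by $\bar y(z)$ on $A_j$ and by $\hat y_k(x)$ elsewhere. Lemma 1 and (3) give
$$\operatorname{IMSE}(k+1)\le\operatorname{IMSE}(k)-\int_{A_j}\operatorname{MSE}_k(x)\,dx+(\rho+\delta)|A_j|.$$
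Summing over $j$ yields
$$N\operatorname{IMSE}(k+1)\le(N-1)\operatorname{IMSE}(k)+\rho|\mathscr X|+\varepsilon. \tag{4}$$
Letting $k\to\infty$ gives $L\le\rho|\mathscr X|+\varepsilon$. Since $\rho$ is arbitrary, $L\le\varepsilon$. □

### 4.2. Consistency and Finite Termination

The conclusion of Theorem 2 allows the IMSE to approach $\varepsilon$ from above without reaching it. We can rule this out by moving only part of the way from the current predictor toward the new sample mean, as in the methods of Frank and Wolfe (1956) and Jones (1992). A step of size $t$ gains an amount of order $t$, while the noise it introduces costs only order $t^2$.

We also allow any continuous $\mathbf f$. If $\beta$ is estimated, assume that $F$ has full column rank for the initial design. Let $b$ be as in Remark 1, computed once from that design, and set
$$W(x)=Y(x)-\mathbf f(x)^\top b.$$
This field is mean-square continuous. For each $\rho>0$, choose a finite Borel partition of $\mathscr X$ such that $E(W(x)-W(z))^2\le\rho$ within each cell, and let $N(\rho)$ be the number of cells of positive volume.

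**Theorem 3.** *Under Assumption 1 and the conditions just stated, for all $\rho>0$, $t\in(0,1]$, and $k\ge m$,*
$$\operatorname{IMSE}(k)\le\rho|\mathscr X|+t\varepsilon+e^{-t(k-m)/N(\rho)}\operatorname{IMSE}(m). \tag{5}$$
*In particular, $\operatorname{IMSE}(k)\to0$.*

**Proof.** Write $N=N(\rho)$. Let $A_j$ be a cell of positive volume, and consider adding an unsampled $z\in A_j$ with $n(z)$ replications. For $x\in A_j$, the predictor
$$U=(1-t)\hat y_k(x)+t\big[\bar y(z)+(\mathbf f(x)-\mathbf f(z))^\top b\big]$$
is admissible, and its error is
$$Y(x)-U=(1-t)\big(Y(x)-\hat y_k(x)\big)+t\big(W(x)-W(z)\big)-t\bar\xi(z).$$
The new noise $\bar\xi(z)$ has mean zero and is independent of the first two terms. Convexity of the square, applied to those two terms, gives
$$E(Y(x)-U)^2\le(1-t)\operatorname{MSE}_k(x)+t\rho+t^2\delta.$$
Predicting by $U$ on $A_j$ and by $\hat y_k(x)$ elsewhere, we obtain from Lemma 1 and (3)
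$$\operatorname{IMSE}(k+1)\le\operatorname{IMSE}(k)-t\int_{A_j}\operatorname{MSE}_k(x)\,dx+(t\rho+t^2\delta)|A_j|.$$
The average of these inequalities over $j$ is
$$\operatorname{IMSE}(k+1)\le\Big(1-\frac tN\Big)\operatorname{IMSE}(k)+\frac tN\big(\rho|\mathscr X|+t\varepsilon\big). \tag{6}$$
Iterating and using $0\le1-t/N\le e^{-t/N}$ proves (5). Finally, let $k\to\infty$ and then $\rho,t\to0$. □

**Corollary 1.** *Under the conditions of Theorem 3, $\operatorname{IMSE}(k)\le\varepsilon$ for every $k\ge m$ such that*
$$k-m\ge2N(\delta/4)\,\ln\max\{1,\ 4\operatorname{IMSE}(m)/\varepsilon\}.$$

**Proof.** Take $\rho=\delta/4$ and $t=1/2$ in (5). The three terms are at most $\varepsilon/4$, $\varepsilon/2$, and $\varepsilon/4$. □

**Remark 2.** The minimum in Step 1 may not be attained, and in practice it is only approximated. Suppose that (3) holds up to an additive error $\gamma_k\to0$. The right sides of (4) and (6) then increase by $N\gamma_k$ and $\gamma_k$, respectively. The IMSE still converges by Theorem 1, so passing to the limit in these inequalities gives the same conclusions about its limit.

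## 5. An Example

Let $\mathscr X$ be a box with side lengths $s_1,\dots,s_d$. Take a constant trend and the Gaussian covariance $\tau^2\exp(-\sum_\ell\theta_\ell(x_\ell-z_\ell)^2)$, as in the experiments of Wang and Hu. Then
$$E(W(x)-W(z))^2=E(M(x)-M(z))^2\le2\tau^2\sum_{\ell=1}^d\theta_\ell(x_\ell-z_\ell)^2.$$
For $\rho=\delta/4$, a grid with spacing $\sqrt{\delta/(8d\tau^2\theta_\ell)}$ in coordinate $\ell$ suffices. If $n_1>V(x_1)/\delta$, predicting everywhere by the first sample mean shows that $\operatorname{IMSE}(m)\le(2\tau^2+\delta)|\mathscr X|$. By Corollary 1, the target is met once the number of added points is at least
$$2\ln\Big(4+\frac{8\tau^2}{\delta}\Big)\prod_{\ell=1}^d\Big(1+s_\ell\tau\sqrt{8d\theta_\ell/\delta}\Big).$$
This is $O(\delta^{-d/2}\ln(1/\delta))$ as $\delta\to0$. The bound ignores the higher smoothness of the field, and we do not claim that it is sharp.

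## 6. Conclusion

The validity of ASK follows from the optimality of kriging among linear unbiased predictors and one summation over a partition of the design space. A convex combination in the same argument gives convergence of the IMSE to zero, general continuous trends, and an explicit stopping bound. Like the results of Wang and Hu, these conclusions assume known covariance parameters. They do not cover re-estimation of those parameters during the run.
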